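# On the Limits of Spectrum Orthogonalization in the Two-user Multi-carrier Game with Private Channel Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two energy-efficient users who access $K$ Rayleigh carriers one after the other rarely share a carrier. Haddad, Wiecek, Habachi and Hayel bounded the probability of such a collision by $O(K^{-(1+\gamma^*)})$ for independent users and by $O(K^{-\gamma^*})$ for users with identical gains, where $\gamma^*$ is the energy-optimal SINR. Their leader knows the follower's gains. We let each user know only its own gains and transmit on one carrier, and we allow any exchange of costless, unverifiable messages, without payments. For a fixed leader and any correlation $\rho\in[0,1)$ between the users, we prove that all equilibria of all protocols have asymptotically the same collision probability as $K\to\infty$. It matches the first bound, leading constant included, when $\rho=0$, and the second when $\rho^2>1/(1+\gamma^*)$. For independent users, the lower bound persists when the protocol chooses the leader. It also persists when a fixed leader can commit to a rule, and we find the sharp amount of energy efficiency that such a leader must give up to improve the exponent. An example shows that the bound fails when a protocol can both choose the leader and bind it.

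## I. Introduction

Energy-efficient transmitters have a selfish reason to avoid each other, since interference raises the energy spent per delivered bit. Haddad, Wiecek, Habachi and Hayel [1] showed that a hierarchy between two users turns this incentive into an almost orthogonal use of the spectrum. When both users prefer the same carrier, the leader usually either moves away or transmits just strongly enough to drive the follower away.

To make this choice, the leader needs the follower's best carrier and the ratio of its two best gains. In a decentralized network, only the follower has this information. Pilots do not certify it, because a receiver observes only the product of a gain and a power. The information must be reported, and the follower may gain by distorting it. We ask how much orthogonalization the best possible reporting protocol can achieve.

### Contributions

Proposition 6 and Remark 6 of [1] give the upper bounds

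$$\frac{Q}{K}\left[\frac{K-1}{K}+\frac QK\right]\quad\text{and}\quad Q,\qquad\text{where } Q=K(1+\gamma^*)\,\mathcal B(1+\gamma^*,K), \tag{1}$$

for independent and for identical gains respectively. Here $\mathcal B$ is the Beta function. Under complete information, the first bound is loose: Proposition 5 of [1] already gives $Q^2/K=O(K^{-(1+2\gamma^*)})$. We show that private information removes this room for improvement. Our results are asymptotic in $K$ and concern single-carrier transmissions without payments.

1. With a fixed leader and any correlation $\rho<1$, no equilibrium of any protocol is asymptotically better than a leader that ignores the follower. Both bounds in (1) are attained, the first at $\rho=0$ and the second for all $(1+\gamma^*)^{-1/2}<\rho<1$.
2. For independent users, letting the protocol choose the leader from the messages does not help.
3. For independent users and a fixed leader that can commit, there is a sharp threshold at a relative efficiency loss of $1/(K\ln K)$. Below it the exponent remains $1+\gamma^*$, and we determine the subpolynomial gain. Above it, collisions can be eliminated.
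4. For independent users, a protocol that both chooses and binds the leader reaches exponent $(1+\gamma^*)^2$ at a much smaller loss.

### Related Literature and Novelty of the Work

The bits-per-Joule utility is due to Goodman and Mandayam [2]. Its multi-carrier version was studied in [3], and hierarchy was introduced in [4]. The closest works are [1], its two-carrier predecessor [5], and the multi-user extension [6]. None of them treats strategic reporting. Bayesian interference games with rate utilities appear in [7]. Selfish channel reports to a base station are studied in [8], and a spectrum mechanism with payments in [9].

Our constraints are the usual truthfulness and obedience constraints of communication equilibria [10], [11]. The idea of proving an impossibility for all protocols at once goes back to Myerson and Satterthwaite [12], and has been applied to conflict in [13], [14]. We also use the standard envelope argument [15], and our example is a form of money burning [16].

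Correlated private information can often be extracted when payments are allowed [17]. Kattwinkel et al. [18] prove the opposite without payments, for two agents with opposed, type-independent preferences over a binary decision. That theorem does not apply here, since preferences depend on the gains and collisions hurt both users. Moreover, we must control an event of vanishing probability up to a factor $1+o(1)$. To our knowledge, no lower bound over communication protocols was previously known for this game.

Sections II and III give the model. Section IV describes the leader's equilibrium behavior, and Section V contains the main results. Section VI concludes. All proofs are in the Appendix.

## II. Energy Efficient Wireless Network Model

User $n\in\{1,2\}$ has gain $g_n^k$ and power $p_n^k$ on carrier $k\in\{1,\dots,K\}$. With $m$ denoting the other user, its SINR and utility are, as in [1],

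$$\gamma_n^k=\frac{g_n^kp_n^k}{\sigma^2+g_m^kp_m^k},\qquad u_n=\frac{R_n\sum_kf(\gamma_n^k)}{\sum_kp_n^k}.$$

The efficiency function $f$ is bounded, strictly increasing and twice continuously differentiable on $(0,\infty)$, with $f(0)=f'(0)=0$. The ratio $f(x)/x$ strictly increases up to $\gamma^*$ and strictly decreases afterwards, and $f''(\gamma^*)<0$. The standard choice $f(x)=(1-e^{-x})^M$, $M>1$, satisfies these assumptions. We write

$$\tau=1+\gamma^*,\qquad z^*=\gamma^*/\tau,\qquad \ell=\ln K,$$

$$\phi(x)=\frac{f(x)/x}{f(\gamma^*)/\gamma^*},\qquad \psi(x)=\frac{1}{\tau+\gamma^*x}\,\phi\!\left(\frac{x}{\tau+\gamma^*x}\right).$$

Then $\psi\le\min(\phi,1/\tau)$. Also $1-\phi(\gamma^*+\delta)\sim\kappa\delta^2$ as $\delta\to0$, where $\kappa=-f''(\gamma^*)/(2f(\gamma^*))>0$.

The gains are $g_n^k=|h_n^k|^2$. The pairs $(h_1^k,h_2^k)$ are independent across carriers and circularly symmetric complex Gaussian, with unit variances and correlation $\rho\in[0,1)$. User $n$ observes only $g_n=(g_n^1,\dots,g_n^K)$.

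Let $B_n$ be the best carrier of user $n$, let $r_n$ be the ratio of its best gain to its second best, and put $z_n=1-1/r_n$. As computed in [1],

$$Q_K(t):=\Pr(r_n>t)=K\int_0^\infty e^{-y}(1-e^{-y/t})^{K-1}dy=\prod_{j=1}^{K-1}\frac{j+1}{j+t}.$$

The quantity $Q$ in (1) is $Q_K(\tau)$. Locally uniformly in $t\ge1$,

$$Q_K(t)\sim\Gamma(1+t)\,K^{1-t}. \tag{2}$$

Hence $\ell z_n$ converges in law to a unit exponential variable. Its mean tends to $1$, because $\Pr(z_n>t)\le Q_K(1+t)\le e^{-t(\ell-1)/2}$ for $0<t<1$.

## III. The Game Theoretic Formulation

### A. The hierarchical game with communication

A frame has three stages.

1. The users exchange costless, unverifiable messages, over any number of rounds. They may use a randomizing mediator that knows only what it is told. This *protocol* names a leader $L$ and a follower $F$. The hierarchy is *fixed* if always $L=1$.
2. The leader chooses a carrier $A$ and a received SNR $X=g_L^Ap_L^A/\sigma^2>0$.
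3. The follower measures the interference and plays its best response [3, Prop. 1]. That is, it transmits at SINR $\gamma^*$ on a carrier with the largest ratio of gain to noise plus interference. When indifferent, it avoids the leader.

Let $v_n$ be $u_n$ divided by $R_nf(\gamma^*)g_n^{B_n}/(\gamma^*\sigma^2)$, which is what user $n$ would obtain alone. Each user knows its own normalizer, so incentives are unchanged. We call $1-v_n$ the user's *loss*. Let $\mathcal C$ be the event of a collision, and put

$$\xi=\frac{X}{1+X}\,\mathbf 1\{A=B_F\}.$$

**Lemma 1.** *A collision occurs exactly when $A=B_F$ and $r_F>1+X$, that is, when $0<\xi<z_F$. The follower's loss is $\min(z_F,\xi)$. The leader obtains $v_L=(g_L^A/g_L^{B_L})\,\psi(X)$ on $\mathcal C$, and $v_L=(g_L^A/g_L^{B_L})\,\phi(X)$ otherwise. Whatever its beliefs, the leader cannot gain by using several carriers.*

For a leader that acts in its own interest, the single-carrier restriction therefore only settles ties.

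### B. Equilibrium constraints

**Definition 1.** An *equilibrium* is a Bayesian Nash equilibrium of the first two stages, given the response in the third.

An equilibrium induces a conditional law $\mu(\cdot\mid g_1,g_2)$ of $(L,A,X)$. We use two kinds of deviation.

- **Imitation.** A user can behave in the first stage as it would with other gains. Suppose the hierarchy is fixed, and let $\xi'$ be computed from the true $B_2$ and an action drawn from $\mu(\cdot\mid g_1,g_2')$. Then, for almost every $g_2$ and every $g_2'$,
$$\mathbb E[\min(z_2,\xi)\mid g_2]\le\mathbb E[\min(z_2,\xi')\mid g_2]. \tag{3}$$
- **Changing the transmission.** The leader cannot gain by replacing $(A,X)$ with any function of $(L,g_L,A,X)$.

With a fixed hierarchy, the protocol without messages has an equilibrium. Indeed, on each carrier the leader's expected utility is continuous in $X$ and vanishes at $0$ and at $\infty$, so it has a measurable maximizer.

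Below, $c$ and $C$ denote positive constants. They and all $o(1)$ terms are uniform over protocols and equilibria.

## IV. Characterization of the Equilibrium

Our benchmark is the *plain rule* $(A,X)=(B_L,\gamma^*)$, which ignores the follower. Under a fixed hierarchy, it collides on the event $\mathcal C_0=\{B_1=B_2,\ r_2>\tau\}$. Put

$$\Pi_K(t)=\Pr(B_1=B_2,\ r_2>t),\qquad \Pi_K=\Pi_K(\tau).$$

**Proposition 1.** *For every $\rho\in[0,1)$, we have $\Pi_K=K^{-\beta(\rho)+o(1)}$, where*

$$\beta(\rho)=\gamma^*+\frac{\big(\max\{0,\,1-\rho\sqrt\tau\}\big)^2}{1-\rho^2}.$$

*If $\rho=0$, then $\Pi_K=Q_K(\tau)/K$. If $\rho>\tau^{-1/2}$, then $\Pi_K\sim Q_K(\tau)$.*

Call a quantity *negligible* if it is $O(\Pi_K\exp(-c\,\ell^{1/10}))$. Define

$$D=\mathbb E[1-v_L\mid L,g_L,A,X],\qquad \epsilon=1-\phi(\gamma^*+\ell^{-9/10})\sim\kappa\,\ell^{-9/5}.$$

The next result says that the leader stays close to the plain rule, except on an event much rarer than $\mathcal C_0$.

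**Proposition 2.** *In every equilibrium, $\mathbb E D\le2\Pi_K$ and $\Pr(D>2\epsilon)$ is negligible. For large $K$, almost surely on $\{D\le2\epsilon\}$,*

$$g_L^A\ge(1-2\epsilon)\,g_L^{B_L},\qquad \gamma^*-C\epsilon\le X\le\gamma^*+C\sqrt D.$$

This alone does not force collisions. On $\mathcal C_0$, the ratio $r_2$ typically exceeds $\tau$ by only $O(1/\ell)$. Proposition 2 permits an increase in $X$ large enough to deter almost all such followers. The lower bound must also use the follower's incentives.

## V. Performance Evaluation

### A. Spectrum orthogonalization under a fixed hierarchy

**Proposition 3 (main result).** *Let the hierarchy be fixed and let $\rho\in[0,1)$. In every equilibrium of every protocol,*

$$\Pr(\mathcal C\,\triangle\,\mathcal C_0)=o(\Pi_K).$$

*In particular, $\Pr(\mathcal C)=K^{-\beta(\rho)+o(1)}$, and*

$$\Pr(\mathcal C)\sim\begin{cases}\Gamma(2+\gamma^*)\,K^{-(1+\gamma^*)}&\text{if }\rho=0,\\[2pt] \Gamma(2+\gamma^*)\,K^{-\gamma^*}&\text{if }\tau^{-1/2}<\rho<1.\end{cases}$$

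*These are asymptotically equal to the first and second bounds in (1).*

To see why, call the follower *strong* if $r_2>\tau$ and *weak* otherwise. Deterrence hurts a strong follower, who would then rather pose as weak. The protocol can compensate it by sometimes having the leader leave, but then a weak follower would pose as strong. Under correlation, the two followers hold different beliefs about the leader's gains, and a mediator could try to separate them by a bet. The proof shows that the bets available under Proposition 2 are too small.

*Remark 1.* For $f(x)=(1-e^{-x})^{100}$ we have $\gamma^*\approx6.47$. With independent users, the exponent is at least $13.9$ under complete information, and about $7.47$ under private information. The bound that [1] derived for identical gains is reached once $\rho>0.37$. The errors in our proof decay only logarithmically, so we make no claim for small $K$.

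### B. Choosing who leads

A mediator might try to avoid collisions by giving the lead to a strong user.

**Proposition 4.** *Let $\rho=0$, and let the protocol choose the leader as any random function of the messages. In every equilibrium, $\Pr(\mathcal C)\ge(1-o(1))\,\Pi_K$.*

### C. Orthogonalization – energy efficiency tradeoff

Now let $\rho=0$, and let user 1 lead and commit in advance to a rule. A *rule* is any conditional law of $(A,X)$, given $(g_1,g_2)$, that satisfies (3). The leader need not want to follow it afterwards, so using a single carrier is here an assumption. Define

$$d=1-\frac{g_L^A}{g_L^{B_L}}\,\phi(X).$$

We call $\mathbb E d$ the *sacrifice*. It is the fraction of its efficiency that the leader gives up, before any interference is counted. Let $P_K(s)$ be the infimum of $\Pr(\mathcal C)$ over rules with sacrifice at most $s$.

**Proposition 5.** *Let $\rho=0$.*

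1. *If $s=o\big(1/(K\ln^2K)\big)$, then $P_K(s)\sim\Pi_K$.*
2. *If $s=\lambda/(K\ln K)$ with fixed $0<\lambda<1$, then*
$$P_K(s)=\Pi_K\exp\left(-(1+o(1))\sqrt{\frac{\ln K}{\kappa}\,\ln\frac1{1-\lambda}}\right).$$
3. *If $s=\lambda/(K\ln K)$ with fixed $\lambda>1$, then $P_K(s)=0$ for large $K$.*

*Remark 2.* A self-interested leader accepts only rules whose expected loss is at most that of the plain rule. Their sacrifice is at most $\Pi_K$, so part 1 applies to them. The threshold $1/(K\ln K)$ is the cost of always giving up a contested carrier. Paying any fixed fraction $\lambda<1$ of that cost leaves the exponent unchanged.

The freedoms granted in Propositions 4 and 5 are much more powerful together.

**Proposition 6.** *Let $\rho=0$, and suppose that a protocol can both name the leader and enforce its action $(A,X)$. For large $K$, there is such a protocol with one message per user and an equilibrium in which $\Pr(\mathcal C)=O(K^{-(1+\gamma^*)^2})$ and $\mathbb E d=O(\Pi_K)$.*

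## VI. Conclusion

With private gains and a fixed leader, the collision bounds of [1] are asymptotically exact in the two regimes of Proposition 3, whatever the users say to each other. For independent users, neither a flexible hierarchy nor a self-interested commitment improves them. An enforceable power cost for claiming the lead does. We have not settled correlated users under a flexible hierarchy or under commitment. Simultaneous transmissions and networks with more than two users also remain open.

## Appendix

Throughout, $K$ is large enough.

### A. Proof of Lemma 1

If $A\ne B_F$, the follower uses $B_F$ and loses nothing. If $A=B_F$, it obtains $1/(1+X)$ by staying and $1/r_F$ by leaving. This gives the first two claims. In a collision, the follower's received SNR is $\gamma^*(1+X)$. The leader's SINR is then $X/(\tau+\gamma^*X)$, which gives the formula for $v_L$.

Now take any power vector of the leader and a carrier $k$ in its support. Suppose the follower joins $k$ when all other coordinates are set to zero. Then it also joins $k$ under the full vector, since its alternatives are no better. So the leader's goodput on $k$ under the full vector is at most its goodput when using $k$ alone. The utility of the vector is therefore at most the average of these single-carrier utilities, with weights $p_L^k/\sum_jp_L^j$. The weights do not depend on the follower's gains, so the inequality also holds in expectation. ∎

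### B. Proof of Proposition 1

Write

$$k=B_2,\qquad u=g_1^k,\qquad y=g_2^k,\qquad T=\max_{j\ne k}g_1^j,\qquad S=\max_{j\ne k}g_2^j.$$

Thus $r_2=y/S$, and $B_1=B_2$ means $u>T$. We compute probabilities by summing over the $K$ values of $k$ and imposing $y>S$. For a fixed index, $(u,y)$ is independent of the other carriers and has density

$$q(u,y)=\frac{1}{1-\rho^2}\exp\left(-\frac{u+y}{1-\rho^2}\right)I_0(\nu),\qquad \nu=\frac{2\rho\sqrt{uy}}{1-\rho^2}.$$

We use the standard Bessel estimates $c(1+\nu)^{-1/2}\le e^{-\nu}I_0(\nu)\le1$ and $0\le I_0'/I_0\le1$, together with $I_0'(\nu)/I_0(\nu)=1-O(1/\nu)$. Differentiating gives

$$\partial_y\ln q=-\frac{1}{1-\rho^2}\left(1-\rho\sqrt{u/y}\;\frac{I_0'(\nu)}{I_0(\nu)}\right), \tag{4}$$

and a symmetric formula holds for $\partial_u\ln q$.

Put $W=(\ln\ell)^2$, $C_0=\tau+3$ and $\alpha=\max(1,\rho^2\tau)$. Call the gains *tame* if

$$\ell-W\le S,T\le C_0\ell\qquad\text{and}\qquad u\le C_0\ell.$$

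Call them *central* if $|u-\alpha\ell|+|y-\tau\ell|\le C_1\ell^{3/5}$, for a sufficiently large constant $C_1$.

**Lemma 2.**

- *(a) $\Pi_K=K^{-\beta(\rho)}e^{O(W)}$, and the probability that the gains are not tame is negligible.*
- *(b) $\Pi_K(\tau+t/\ell)\le\Pi_Ke^{-ct+CW}$ for $0\le t\le\ell^{1/10}$.*
- *(c) The probability that $r_2>\tau$, $u\ge T-1$ and the gains are not central is negligible.*
- *(d) For $0<\eta\le1$, each of the events $\{\tau<r_2\le\tau+1,\ |u-T|\le\eta\}$ and $\{\tau<r_2\le\tau+\eta/\ell,\ u>T\}$, restricted to tame gains, has probability at most $C\eta\,\Pi_K$.*

*Proof.* Consider the quadratic form

$$\Phi(a,b)=b^2+\frac{(a-\rho b)^2}{1-\rho^2},$$

so that $q(u,y)=(1-\rho^2)^{-1}e^{-\Phi(\sqrt u,\sqrt y)}e^{-\nu}I_0(\nu)$. Its smallest eigenvalue is $1/(1+\rho)\ge1/2$. On $\{a\ge1,\ b\ge\sqrt\tau\}$, its minimum is $1+\beta$, attained at $(\sqrt\alpha,\sqrt\tau)$. At that point $\partial_b\Phi>0$ and $\partial_a\Phi\ge0$, with $\partial_a\Phi=0$ if $\alpha>1$.

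For a fixed index, $S,T\le\ell+2$ with probability at least $1-2e^{-2}$. On the unit square with lower corner $(\alpha(\ell+2),\tau(\ell+2))$, we have $q\ge c\,\ell^{-1/2}K^{-1-\beta}$. Summing over the index gives

$$\Pi_K\ge c\,\ell^{-1/2}K^{-\beta}. \tag{5}$$

By a union bound, the gains fail to be tame with probability at most $2K\exp(-e^W/2)+2K^{1-C_0}$. Since $\beta\le\tau$, this is at most $\Pi_K/K$.

Let $\ell'=\ell-2W$. Tame gains with $r_2>\tau$ and $u\ge T-1$ satisfy $u\ge\ell'$ and $y\ge\tau\ell'$. Let $R$ be the distance from $(\sqrt u,\sqrt y)$ to $(\sqrt{\alpha\ell'},\sqrt{\tau\ell'})$. Expanding $\Phi$ at the latter point gives

$$\Phi(\sqrt u,\sqrt y)\ge(1+\beta)\ell'+c\sqrt{\ell'}\big(\sqrt y-\sqrt{\tau\ell'}\big)+R^2/2.$$

Also $\iint e^{-R^2/4}\,du\,dy=O(\ell)$. Hence any event contained in this set of gains has probability at most

$$K^{-\beta}e^{CW}\,\sup\,\exp\Big(-c\sqrt{\ell'}\big(\sqrt y-\sqrt{\tau\ell'}\big)-R^2/4\Big),$$

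where the supremum is over the event. Together with (5), this proves (a). If $r_2>\tau+t/\ell$, then $\sqrt{\ell'}(\sqrt y-\sqrt{\tau\ell'})\ge ct$, which proves (b). Gains that are not central have $R>\ell^{1/10}$, which proves (c).

For the first event in (d), fix all variables except $u$. The ratio $y/u$ is bounded for $u\in[T-1,T+1]$, so $|\partial_u\ln q|\le C$ there. The interval $[T-\eta,T+\eta]$ thus has at most $C\eta$ times the mass of $(T,T+1)$, on which $\mathcal C_0$ occurs.

For the second event, fix all variables except $y$. By (4), $|\partial_y\ln q|\le C$. Now compare $(\tau S,\tau S+C_0\eta]$ with $(\tau S,\tau S+C_0]$ in the same way. ∎

Part (a) gives the exponent in Proposition 1. If $\rho=0$, then $B_1$ is uniform and independent of $g_2$, so $\Pi_K=Q_K(\tau)/K$.

If $\rho^2\tau>1$, choose $\eta>0$ with $1+\eta<\rho^2\tau$. We must show that $\Pr(r_2>\tau,\ u<T)=o(K^{-\gamma^*})$. By Lemma 2(a) we may assume $S\ge\ell-W$, so that $y\ge\tau(\ell-W)$. Given the follower's channel, $h_1^k$ equals $\rho h_2^k$ plus independent Gaussian noise of variance $1-\rho^2$. The conditional probability of $u\le(1+\eta)\ell$ therefore tends to zero uniformly, and this case contributes $o(Q_K(\tau))$. Otherwise $T>(1+\eta)\ell$, and this case contributes at most $Ke^{-\tau(\ell-W)}K^{-\eta}=o(K^{-\gamma^*})$. ∎

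### C. Proof of Proposition 2

The leader can switch to $(B_L,\gamma^*+\delta)$ for any $\delta\ge0$. Therefore

$$D\le1-\phi(\gamma^*+\delta)+\Pr(B_1=B_2,\ r_F>\tau+\delta\mid L,g_L,A,X).$$

The last term has expectation at most $2\Pi_K(\tau+\delta)$, since the law of the gains is symmetric in the two users. Taking $\delta=0$ gives $\mathbb ED\le2\Pi_K$. Taking $\delta=\ell^{-9/10}$ and applying Markov's inequality gives

$$\Pr(D>2\epsilon)\le2\,\Pi_K(\tau+\ell^{-9/10})/\epsilon,$$

which is negligible by Lemma 2(b).

Suppose $D\le2\epsilon$. By Lemma 1, $D\ge1-(g_L^A/g_L^{B_L})\phi(X)$. This gives the bound on $g_L^A$, and also $|X-\gamma^*|\le C\sqrt D$.

It remains to improve the lower bound on $X$. Let $\pi$ be the conditional probability of a collision. A collision costs the leader at least $z^*$, so $\pi\le2\epsilon/z^*$. Suppose $X<\gamma^*$, and consider the deviation $(A,\gamma^*)$, which creates no new collision. Up to the common factor $g_L^A/g_L^{B_L}$, it gains at least $\kappa(\gamma^*-X)^2/2$ outside $\mathcal C$. On $\mathcal C$, it loses at most $|\psi(\gamma^*)-\psi(X)|\le C(\gamma^*-X)$. As the deviation is not profitable,

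$$(1-\pi)\,\kappa\,(\gamma^*-X)/2\le C\pi.$$

Hence $X\ge\gamma^*-C\epsilon$. ∎

### D. Proof of Proposition 3

The plain rule has expected loss $(1-\psi(\gamma^*))\Pi_K$, and the leader's equilibrium loss is no larger. On $\mathcal C\cap\{D\le2\epsilon\}$, its loss is at least $1-\psi(\gamma^*)-o(1)$. By Proposition 2, $\Pr(\mathcal C)\le(1+o(1))\Pi_K$. It thus suffices to prove that $\Pr(\mathcal C_0\setminus\mathcal C)=o(\Pi_K)$.

*Step 1: pairing strong and weak followers.* Put $\omega=\ell^{1/20}$ and $\Delta=2C_0\omega$. Consider the following event, which depends only on $g_2$:

$$\mathcal S=\{\tau<r_2\le\tau+\omega/\ell,\quad \ell-W\le S\le C_0\ell\}.$$

On $\mathcal S$, define $\tilde g_2$ by lowering the best gain from $y$ to $y-\Delta$. The best carrier is still $k$, and the new ratio satisfies $\tau-o(1)\le\tilde r\le\tau-\omega/\ell$. Draw $(\tilde A,\tilde X)$ from $\mu(\cdot\mid g_1,\tilde g_2)$, independently of $(A,X)$ given the gains. Define $\tilde z$, $\tilde\xi$ and $\tilde D$ accordingly.

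Let $\tilde{\Pr}$ be the measure on $\mathcal S$ whose density with respect to $\Pr$ is

$$\Lambda=\frac{q(u,y-\Delta)}{q(u,y)}>0.$$

Under $\tilde{\Pr}$, the tuple $(g_1,\tilde g_2,\tilde A,\tilde X)$ has the law of equilibrium play restricted to the shifted event. In particular, Proposition 2 applies to it. The pair $(A,X)$ is then what $\tilde g_2$ obtains by imitating $g_2$.

By (4), $|\ln\Lambda|\le C\omega$ for tame gains. For central gains, $\partial_y\ln q=-\theta+O(\ell^{-2/5})$ along the shift, where $\theta=(1-\rho\sqrt{\alpha/\tau})/(1-\rho^2)>0$. Therefore

$$\Lambda=e^{\theta\Delta}\big(1+O(\ell^{-7/20})\big)\quad\text{for central gains.} \tag{6}$$

Let $\mathcal G$ be the part of $\mathcal S$ on which the following three conditions hold:

- the gains are tame;
- $D\le2\epsilon$ and $\tilde D\le2\epsilon$;
- the gains are central if $u\ge T-1$.

The set $\mathcal S\setminus\mathcal G$ is negligible under both measures. Indeed, tameness is unaffected by the shift, so the gains that are not tame are negligible under both. Each other failure is negligible under one of the measures, by Proposition 2 or Lemma 2(c). On tame gains, passing to the other measure costs at most a factor $e^{C\omega}$, which preserves negligibility.

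Let $\eta_0=2C_0\epsilon\ell=O(\ell^{-4/5})$, and put

$$J=\mathbf 1\{A=k\}-\mathbf 1\{\tilde A=k\}.$$

On $\mathcal G\cap\{|u-T|>\eta_0\}$, Proposition 2 shows that each of $A=k$ and $\tilde A=k$ holds exactly when $u>T$. Lemma 2(d) then gives

$$\Pr(\mathcal G,\ J\ne0)\le C\ell^{-4/5}\Pi_K,\qquad \Pr(\mathcal G,\ A=k\text{ or }\tilde A=k)\le2\Pi_K. \tag{7}$$

On both events in (7) we have $u\ge T-\eta_0$, so (6) applies.

*Step 2: the weak follower does not imitate the strong one.* On $\mathcal G$, both $1+X$ and $1+\tilde X$ are at least $\tau-C\epsilon>\tilde r$. Hence

$$\min(\tilde z,\xi)-\min(\tilde z,\tilde\xi)=\tilde zJ.$$

Apply (3) to the type $\tilde g_2$ imitating $g_2$, divide by $\tilde z$, and integrate under $\tilde{\Pr}$. The integrand is bounded by $1$ in absolute value. So $\mathbb E[\Lambda J;\mathcal G]$ is nonnegative up to a negligible term. Dividing by $e^{\theta\Delta}$ and using (6) and (7), we obtain

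$$\mathbb E[J;\mathcal G]\ge-C\ell^{-7/20}\ell^{-4/5}\,\Pi_K=-C\ell^{-23/20}\,\Pi_K. \tag{8}$$

*Step 3: the strong follower does not imitate the weak one.* Let $N=\{A=k,\ 1+X\ge r_2\}$ be the event that the follower is deterred. On $\mathcal G$, Proposition 2 gives

$$\min(z_2,\xi)\ge(z^*-C\epsilon)\,\mathbf 1\{A=k\}+(z_2-z^*)\,\mathbf 1_N,$$

$$\min(z_2,\tilde\xi)\le(z^*+C\ell^{-2})\,\mathbf 1\{\tilde A=k\}+\mathbf 1\{\tilde A=k,\ \tilde D>\ell^{-4}\}.$$

By (6), Markov's inequality and $\mathbb ED\le2\Pi_K$,

$$\Pr(\mathcal G,\ \tilde A=k,\ \tilde D>\ell^{-4})\le2e^{-\theta\Delta}\,\tilde{\Pr}(\tilde D>\ell^{-4})\le4e^{-\theta\Delta}\ell^4\,\Pi_K=o(\ell^{-2}\Pi_K).$$

Now apply (3) to the type $g_2$ imitating $\tilde g_2$, and integrate over $\mathcal S$. With (7), this yields

$$z^*\,\mathbb E[J;\mathcal G]+\mathbb E[(z_2-z^*)\mathbf 1_N;\mathcal G]\le C\ell^{-9/5}\,\Pi_K.$$

By (8), the second term is at most $C\ell^{-23/20}\Pi_K$.

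Take $\eta=\ell^{-3/40}$. Where $r_2>\tau+\eta/\ell$, we have $z_2-z^*\ge c\,\ell^{-43/40}$, so this part of $\mathcal G\cap N$ has probability at most $C\eta\,\Pi_K$. The remaining part has probability at most $C(\eta+\eta_0)\Pi_K$, by Lemma 2(d). Therefore

$$\Pr(\mathcal G\cap N)=o(\Pi_K). \tag{9}$$

*Step 4: conclusion.* Since $\omega/W\to\infty$, parts (a) and (b) of Lemma 2 give $\Pr(\mathcal C_0\setminus\mathcal G)=o(\Pi_K)$. On $\mathcal C_0\cap\mathcal G$, we have $A=k$ unless $|u-T|\le\eta_0$. If $A=k$, a collision occurs unless $N$ does. Lemma 2(d) and (9) now give $\Pr(\mathcal C_0\setminus\mathcal C)=o(\Pi_K)$. The explicit rates follow from Proposition 1 and (2). ∎

### E. Proof of Proposition 4

Fix a user $n$, and let $m$ be the other user. Put

$$O_n=\{L=m,\ A=B_n\},\qquad \xi_n=\frac X{1+X}\,\mathbf 1_{O_n}.$$

The equilibrium loss of user $n$ is at least $\min(z_n,\xi_n)$. It may instead imitate any $g_n'$ and use the plain rule whenever it is named leader. By independence, the plain rule costs it at most $\Pi_K$ in expectation, given $g_n$. Thus

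$$\mathbb E[\min(z_n,\xi_n)\mid g_n]\le\mathbb E[\min(z_n,\xi_n')\mid g_n]+\Pi_K. \tag{10}$$

Repeat Steps 1–3 of Appendix D with user $n$ in place of user 2. Replace $\{A=k\}$ by $O_n$, do the same in the shifted play, and write $\mathcal S_n$ for $\mathcal S$. Three points need checking.

- The extra term in (10) integrates to at most $Ce^{\Delta}Q_K(\tau)\Pi_K$, which is negligible.
- The first bound in (7) may fail, but it was used only to derive (8). Now $\Lambda=e^\Delta$ is constant, so (8) follows directly.
- On $\mathcal G$, the event $O_n$ and its shifted version still imply $u\ge T-\eta_0$. So the second bound in (7) holds, and Step 3 is unchanged.

Hence (9) holds. Let $\pi_n=\Pr(O_n\mid\mathcal S_n)$. Lemma 2 and independence give $\Pr(\mathcal S_n)\sim Q_K(\tau)=K\Pi_K$, and so

$$\Pr(\mathcal C,\ L=m)\ge(1-o(1))\,K\Pi_K\,\pi_n-o(\Pi_K). \tag{11}$$

It remains to show that $\pi_1+\pi_2\ge(1-o(1))/K$. Let $\pi_n(j)=\Pr(O_n\mid\mathcal S_n,\ B_n=j)$. Its average over $j$ is $\pi_n$. Let user $n$ imitate a random type, drawn conditionally on $\mathcal S_n$ and on having the same best carrier. By independence, (10) gives

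$$\mathbb E[\min(z_n,\xi_n)\mid g_n]\le z_n\,\pi_n(B_n)+\Pi_K.$$

The event $\mathcal Z_n=\{\ell^{-3/2}\le z_n\le z^*/2\}$ has probability $1-o(1)$. On $\mathcal Z_n\cap O_n\cap\{D\le2\epsilon\}$, the minimum equals $z_n$. Dividing by $z_n$ and integrating over $\mathcal Z_n$, we get

$$\Pr(\mathcal Z_n\cap O_n,\ D\le2\epsilon)\le\pi_n+\ell^{3/2}\Pi_K.$$

Finally, the event $\{B_1=B_2,\ D\le2\epsilon\}\cap\mathcal Z_1\cap\mathcal Z_2$ has probability $(1-o(1))/K$. On it $z_L>2\epsilon$, so Proposition 2 forces $A=B_L$, and $O_1$ or $O_2$ occurs. Thus $\pi_1+\pi_2\ge(1-o(1))/K$. Summing (11) over $n$ completes the proof. ∎

### F. Proof of Proposition 5

**Lemma 3.** *Let $\rho=0$. Uniformly over rules and over $x\in[\gamma^*,\gamma^*+1]$,*

$$\Pr(\mathcal C)\ge(1-o(1))\,Q_K(1+x)\,\Pr\big(A=B_2,\ \ell^{-2}\le r_2-1\le X\le x\big).$$

*Proof.* Let $\mu_z$ be the law of $\xi$ given $z_2=z$. Let $\chi(z)=\mu_z((0,z))$ be the conditional collision probability. A follower can imitate a random type with the same best carrier and any prescribed value of $z_2$. By independence and (3), there is a set $Z$ of full measure such that the infimum

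$$H(z)=\inf_{z'\in Z}\int\min(1,\xi/z)\,d\mu_{z'}$$

is attained at $z'=z$ whenever $z\in Z$. The function $H$ is nonincreasing and locally Lipschitz on $(0,1)$. For $z'\in Z$ and $z<z'$,

$$H(z)-H(z')\le\int\big[\min(1,\xi/z)-\min(1,\xi/z')\big]\,d\mu_{z'}\le(1-z/z')\,\chi(z').$$

Hence $\chi(z)\ge-zH'(z)$ almost everywhere.

Let $w(z)$ be $z$ times the density of $z_2$. In terms of $r=1/(1-z)$,

$$w=(r-1)\,b(r)\,Q_K(r),\qquad b(r)=\sum_{j=1}^{K-1}\frac r{j+r}.$$

We have $d\ln w/d\ln r\le r/(r-1)+1-b(1)$, and $b(1)\to\infty$. So $w$ decreases on $r\ge1+\gamma^*/2$, and it tends to $0$ as $z\to1$. For $\ell^{-2}\le r-1\le\gamma^*/2$, we have $w\ge\ell^{-2}b(1)\,Q_K(1+\gamma^*/2)$. By (2), this exceeds the value of $w$ at $r=\tau$.

Put $\zeta=x/(1+x)$, and take $z_0\in Z$ whose ratio $r_0$ satisfies $\ell^{-2}\le r_0-1\le x$. We have just shown that $w(z)\ge w(\max(z,\zeta))$ for $z\ge z_0$. By Fubini's theorem,

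$$\Pr(\mathcal C)\ge\int_{z_0}^1(-H'(z))\,w(\max(z,\zeta))\,dz=\int_\zeta^1\big(H(z_0)-H(z)\big)\,(-w'(z))\,dz.$$

For $z\ge\zeta$, using $\mu_{z_0}$ as a candidate in the definition of $H(z)$ gives

$$H(z_0)-H(z)\ge(1-\zeta/z)\,\mu_{z_0}([z_0,\zeta]).$$

Integrating by parts,

$$\Pr(\mathcal C)\ge\mu_{z_0}([z_0,\zeta])\;\mathbb E[\zeta/z_2;\ z_2>\zeta].$$

By (2), $Q_K(1+x+\eta)/Q_K(1+x)\to0$ uniformly in $x$ for each fixed $\eta>0$. The expectation is therefore $(1-o(1))\,Q_K(1+x)$. Integrating over the admissible $z_0$ with respect to the law of $z_2$ proves the lemma. ∎

We will use that the event $\{B_1=B_2\}$ has probability $1/K$ and is independent of $(r_1,r_2)$. We will also use that $\Pr(\ell^{-2}\le r_2-1\le\gamma^*/2)\to1$.

*Part 1.* The plain rule satisfies (3) and has zero sacrifice, so $P_K(s)\le\Pi_K$. Conversely, choose $\eta=o(\ell^{-2})$ with $Ks/\eta\to0$. Then $\Pr(d>\eta)=o(1/K)$. When $d\le\eta$, we have $|X-\gamma^*|\le C\sqrt\eta$. If moreover $z_1>\eta$, which has probability $1-o(1)$, then $A=B_1$. For $x=\gamma^*+C\sqrt\eta$, the last probability in Lemma 3 is thus at least $(1-o(1))/K$. Since $x-\gamma^*=o(1/\ell)$, (2) gives $Q_K(1+x)\sim Q_K(\tau)$, and the claim follows.

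*Part 2.* For fixed $a>0$, define $x_a>\gamma^*$ by $1-\phi(x_a)=a/\ell$. Then $x_a-\gamma^*\sim\sqrt{a/(\kappa\ell)}$, so by (2),

$$Q_K(1+x_a)/K=\Pi_K\exp\big(-(1+o(1))\sqrt{a\ell/\kappa}\,\big). \tag{12}$$

Also $\mathbb E\min(\ell z_1,a)\to1-e^{-a}$. Let $a_\lambda=\ln\frac1{1-\lambda}$.

For the lower bound, take $a>a_\lambda$ and let $\mathcal A=\{A=B_1,\ 1-\phi(X)\le a/\ell\}$. Pointwise,

$$\ell d\ge\min(\ell z_1,a)-a\,\mathbf 1_{\mathcal A}.$$

Taking expectations given $B_1=B_2$, we find

$$\lambda\ge1-e^{-a}-o(1)-a\Pr(\mathcal A\mid B_1=B_2).$$

So this conditional probability is bounded away from zero. On $\mathcal A$ we have $\gamma^*/2\le X\le x_a$. Lemma 3 then gives $\Pr(\mathcal C)\ge c\,Q_K(1+x_a)/K$. Use (12) and let $a\downarrow a_\lambda$.

For the upper bound, take $a<a_\lambda$ and ask the follower to name a carrier. The leader acts as follows.

- If the named carrier is not $B_1$, it uses the plain rule.
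- If the named carrier is $B_1$ and $z_1\le a/\ell$, it uses its second best carrier with $X=\gamma^*$.
- Otherwise, it uses $(B_1,x_a)$.

Naming $B_2$ gives the follower an expected loss of

$$\frac{e^{-a}+o(1)}{K}\,\min\Big(z_2,\frac{x_a}{1+x_a}\Big).$$

Naming another carrier gives it an expected loss of at least $\min(z_2,z^*)/K$. Since $x_a\to\gamma^*$ and $e^{-a}<1$, every type prefers to name $B_2$ when $K$ is large. The sacrifice is $\mathbb E\min(z_1,a/\ell)/K$, which is below $\lambda/(K\ell)$ for large $K$. The collision probability is at most $Q_K(1+x_a)/K$. Use (12) and let $a\uparrow a_\lambda$.

*Part 3.* The follower names a carrier, and the leader uses the best of the remaining ones with $X=\gamma^*$. Naming $B_2$ gives the follower zero loss, so (3) holds, and there is never a collision. The sacrifice is $\mathbb Ez_1/K\sim1/(K\ell)$. ∎

### G. Proof of Proposition 6

Put $\tau'=\tau-1/\ell$, so that $\Pi_K(\tau')=O(\Pi_K)$ by (2). Define

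$$V(x)=\big(1-Q_K(1+x)\big)\,\phi(x)+Q_K(1+x)\,\psi(x).$$

This is the expected utility of a leader that transmits at SNR $x$ on its best carrier, given that this carrier is also the follower's best. As $K\to\infty$,

$$V(\gamma^*\tau)\to\frac{f(\gamma^*\tau)}{\tau f(\gamma^*)}>\frac1\tau.$$

Moreover, $V$ is continuous and vanishes at infinity. So for large $K$ there is $x_0>\gamma^*\tau$ with $V(x_0)=1/\tau'$.

The protocol is as follows. Simultaneously, user 1 names a carrier, and user 2 either names a carrier or passes. If the two names agree, user 2 must lead on that carrier with $X=x_0$. Otherwise, user 1 must lead on the carrier it named, with $X=\gamma^*$.

We check that it is an equilibrium for user 1 to name $B_1$, and for user 2 to name $B_2$ if $r_2>\tau'$ and to pass otherwise.

For user 2, naming $B_2$ differs from passing only when $B_1=B_2$. On that event, naming yields $1/\tau'$ in expectation, while passing yields $\max(1/r_2,1/\tau)$. So naming is better exactly when $r_2>\tau'$. Naming another carrier is no better than passing, because it changes the outcome only when passing would have given utility $1$.

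For user 1, let $\pi=\Pi_K(\tau')$ be the probability that user 2 names a given carrier. Naming $B_1$ yields at least $1-\pi+\pi/r_1$. Naming another carrier yields at most $\pi+(1-\pi)/r_1$. Since $\pi<1/2$, naming $B_1$ is optimal.

When user 1 leads, either $B_1\ne B_2$ or $r_2\le\tau'$. In both cases there is no collision, and $d=0$. User 2 leads with probability $\pi$, so $\mathbb Ed\le\pi=O(\Pi_K)$. In that case, a collision requires $r_1>1+x_0$. By independence and (2),

$$\Pr(\mathcal C)=\pi\,Q_K(1+x_0)\le\pi\,Q_K(1+\gamma^*\tau)=O\big(K^{-\tau-\gamma^*\tau}\big)=O\big(K^{-(1+\gamma^*)^2}\big).\qquad∎$$
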